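# A Short Proof of the Adaptive Minimax Rate for Testing Independence

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an elementary proof of Yodé's theorem on the adaptive minimax rate for testing independence of the $d\ge2$ coordinates of a random vector. The alternatives are bounded Hölder densities on the unit cube, at a prescribed $L_2$-distance from the product of their marginals, with unknown smoothness in a compact interval above $d/4$. The upper bound holds for levels with $\log(1/\alpha_n)\le n^{o(1)}$ and rests on one stopped martingale. The lower bound rests on one covariance estimate and requires a product density strictly inside the class. No result on $U$-statistics or empirical processes is quoted. The test is Yodé's with a common kernel and bandwidth for the joint and marginal estimators; we show that the original choice can fail to keep its level. The numerical constants differ from the original ones.

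**Keywords:** independence testing, adaptive minimax rate, stopped martingale, kernel estimator.

**Mathematics Subject Classification:** primary 62G10, 62G20; secondary 60E15.

## 1. INTRODUCTION

Let $X_i=(X_i^{(1)},\dots,X_i^{(d)})$, $i=1,\dots,n$, be a sample from a density $f$ with marginals $f_1,\dots,f_d$, and write $f_0=f_1\otimes\dots\otimes f_d$. We wish to test
$$H_0\colon\ f=f_0$$
at a level $\alpha_n$ that may tend to zero. The minimax study of this problem goes back to Ingster [8]. Yodé treated densities of known Hölder smoothness $\beta$ in [14]. The main result of his paper [15] (Theorems 2–4 there) is that, for unknown $\beta$, the smallest detectable value of $\|f-f_0\|_2$ has order
$$\left(\frac{\sqrt{\log(1/\alpha_n)+\log\log n}}{n}\right)^{2\beta/(4\beta+d)}.$$
His bound on the error of the second kind is a power of $\alpha_n/\log n$ plus negative powers of $n$.

The proof in [15] analyses the null hypothesis and the alternative separately, on eleven auxiliary events. It imports six lemmas from [14] and a seven-regime version, due to Chiabrando [2], of the inequality of Giné, Latała and Zinn [5]. Later papers prove related but different statements. Li and Yuan [11] work at a fixed level and obtain $\log\log n$ in place of its square root. Albert *et al.* [1] and Kim *et al.* [10] test independence of two blocks and control the power by second moments, which does not give the above decay. For goodness of fit, Fromont and Laurent [4] obtain the sharp adaptive rate from the $U$-statistic inequality of Houdré and Reynaud-Bouret [7].

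Our purpose is to give a short proof from first principles. It has two ingredients.

* The squared norm of a centered random walk, minus its diagonal terms, is a martingale whose conditional variance is bounded in terms of that same squared norm. Until it first crosses the level of interest, the martingale therefore controls its own variance. This bounds both the main term and the random remainders of the statistic, under both hypotheses.
* In the lower bound, one computation bounds the covariance of the likelihood ratios at any two scales. No orthogonality between scales is needed.

Several of the ideas are borrowed. The statistic with common smoothing goes back to Rosenblatt [12]. The martingale structure of such quadratic statistics is classical (Hall [6]; see also [7]), and Ziemann [16] uses it in a different way to prove the Hanson–Wright inequality. A similar self-bounding truncation appears in the work of Dani, Hayes and Kakade [3] on linear bandits. Bounds of the type of our Lemma 1 can also be drawn from [5, 7]; the point here is its direct proof. Random-sign perturbations are due to Ingster, and scanning and mixing over scales come from Spokoiny [13] and Ingster [9].

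Let $\Lambda(\beta,L)$ be the class of functions on $\mathbb R^d$ whose Taylor polynomial of degree $\lfloor\beta\rfloor$ at any point $y$ has error at most $L|x-y|^\beta$ at every point $x$. For $\kappa=(\beta,L,Q)$, let $\Sigma(\kappa)$ be the set of densities in $\Lambda(\beta,L)$ that are supported in $[0,1]^d$ and bounded by $Q$. Our assumptions are as follows.

**Assumption 1.** *We have $d\ge2$ and $f\in\Sigma(\kappa)$ for an unknown*
$$\kappa\in\Psi=[\beta_*,\beta^*]\times(0,L^*]\times(0,Q^*],\qquad d/4<\beta_*<\beta^*.$$

Let $K_0$ be a bounded, compactly supported function on $\mathbb R$ with integral one. Put $K=K_0^{\otimes d}$, $K_{0,h}=h^{-1}K_0(\cdot/h)$ and $K_h=K_{0,h}^{\otimes d}$.

**Assumption 2.** *There is $L_0$ such that $\|K_h*f-f\|_\infty\le L_0h^\beta$ for all $h>0$, $\kappa\in\Psi$ and $f\in\Sigma(\kappa)$.*

The last assumption is used only for the lower bound.

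**Assumption 3.** *There are $L_g<L^*$, $Q_g<Q^*$ and a product density $g$ belonging to $\Sigma(\beta,L_g,Q_g)$ for all $\beta\in[\beta_*,\beta^*]$.*

**Remark 1.** By Taylor's formula, Assumption 2 holds if the moments of $K_0$ of orders $1,\dots,\lfloor\beta^*\rfloor$ vanish. A density $g$ as in Assumption 3, with half the radii of the class, is taken for granted in [15, Section 4.6.1]. It exists whenever $Q^*>1$ and $L^*$ is large enough: take a smooth product density supported in the cube with maximum below $Q^*$.

## 2. ADAPTIVE MINIMAX FRAMEWORK

Norms of kernels are taken over the whole space. All other $L_2$-norms and scalar products are taken over the unit cube of the relevant dimension. Fix $\alpha_0\ge2$, let $\alpha_n\in(0,1)$, and set
$$u=u_n=\log\frac{\alpha_0\log n}{\alpha_n},\qquad h_n(\beta)=\Big(\frac{u}{n^2}\Big)^{1/(4\beta+d)},\qquad \rho_n(\beta)=h_n(\beta)^\beta .$$
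Then $u\to\infty$, and $\rho_n(\beta)$ is exactly the rate denoted by $\varphi_\kappa(nt_n^{-1})$ in [15]. It satisfies
$$\rho_n(\beta)^2=\frac{\sqrt u}{n\,h_n(\beta)^{d/2}}.\tag{1}$$
We always suppose that this rate tends to zero, that is, $u=o(n^2)$.

For a test $\Delta$ with values in $\{0,1\}$, the errors of the first and second kind are
$$\alpha(\Delta)=\sup_{\kappa\in\Psi}\ \sup_{f\in\Sigma(\kappa),\ f=f_0}\mathbb P_f\{\Delta=1\},$$
$$\gamma(\Delta,C)=\sup_{\kappa\in\Psi}\ \sup_{f\in\Sigma(\kappa),\ \|f-f_0\|_2\ge C\rho_n(\beta)}\mathbb P_f\{\Delta=0\}.$$
A sequence of tests has asymptotic level $\alpha_n$ if $\limsup\alpha(\Delta_n)/\alpha_n\le1$.

**Definition 1** (cf. [15, Definition 3]). We call $\rho_n$ the *adaptive minimax rate* for the errors $(\alpha_n,\gamma_n)$ if there are $C_*,C^*>0$ such that, among sequences of tests of asymptotic level $\alpha_n$,

1. every sequence satisfies $\liminf\gamma(\Delta_n,C)/\gamma_n\ge1$ for all $C<C_*$;
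2. some sequence satisfies $\limsup\gamma(\Delta_n,C)/\gamma_n\le1$ for all $C>C^*$.

## 3. MAIN RESULTS

### 3.1. Adaptive Minimax Procedure

Let $h_j=2^{1-j}h_n(\beta^*)$, $j=1,\dots,N$, where $N$ is the last index with $h_N\ge h_n(\beta_*)$. Each $h_j$ equals $h_n(\beta_j)$ for some $\beta_j\in[\beta_*,\beta^*]$, and we write $\rho_j=\rho_n(\beta_j)$. Explicitly,
$$N=1+\Big\lfloor c_0\log\frac{n^2}{u}\Big\rfloor,\qquad c_0=\frac1{\log2}\Big(\frac1{4\beta_*+d}-\frac1{4\beta^*+d}\Big).\tag{2}$$
Since $0<c_0<1/(4\log 2)$, we have $N\le\frac34\log n$ for large $n$.

For $h=h_j$, define
$$\hat f=\frac1n\sum_{i=1}^nK_h(\cdot-X_i),\qquad \hat f_l=\frac1n\sum_{i=1}^nK_{0,h}(\cdot-X_i^{(l)}),$$
$$T_j=\|\hat f-\hat f_1\otimes\dots\otimes\hat f_d\|_2^2-\frac1{n^2}\sum_{i=1}^n\int_{[0,1]^d}K_h(x-X_i)^2\,dx .$$
Put
$$\Gamma=\sqrt{Q^*}\,\|K\|_1\|K\|_2,\qquad L_1=3d\,2^{\beta^*}(Q^*)^{d/2}L_0,$$
and fix $\lambda\ge13\Gamma$. The test is
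$$\Delta_n^*=\mathbf 1\Big\{\max_{j\le N}T_j/\rho_j^2>\lambda\Big\}.$$
The first two theorems use the condition
$$\log(1/\alpha_n)=o(n^\varepsilon)\quad\text{for every }\varepsilon>0.\tag{3}$$

**Theorem 1.** *Under Assumptions 1, 2 and condition (3), $\alpha(\Delta_n^*)\le\alpha_n$ for all large $n$.*

**Theorem 2** (Upper bound). *Under Assumptions 1, 2 and condition (3), for every $C>C^*=L_1+\sqrt\lambda$,*
$$\gamma(\Delta_n^*,C)\le\gamma_n(1+o(1)),\qquad\text{where}\quad \gamma_n=2\Big(\frac{\alpha_n}{\alpha_0\log n}\Big)^{((C-L_1)^2-\lambda)^2/(13\Gamma)^2}.$$

**Theorem 3** (Lower bound). *Let Assumptions 1 and 3 hold, and let $u=o(n^2)$. There are $c=c(g,d,\beta^*)>0$ and a sequence $\varepsilon_n\to0$ with the following property. If*
$$C<C_*=c\min_{\beta_*\le\beta\le\beta^*}(L^*-L_g)^{d/(4\beta+d)}$$
*and $n$ is large, then every test with $\alpha(\Delta)\le2\alpha_n$ satisfies*
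$$\gamma(\Delta,C)\ge1-\alpha(\Delta)-\varepsilon_n .$$
*In particular, if $\alpha_n\to0$, the infimum of $\gamma(\Delta,C)$ over these tests tends to $1$.*

**Remark 2.** Suppose that Assumptions 1–3 and (3) hold and that $\limsup\alpha_n<1$. Take $\gamma_n$ from Theorem 2 for any fixed $C>C^*$. Since $\gamma_n\to0$, the three theorems show that $\rho_n$ is the adaptive minimax rate and that $\Delta_n^*$ attains it.

### 3.2. Comparison with the Original Statements

Theorems 1–3 correspond to Theorems 2–4 of [15]. They also cover $d=2$, and (3) is weaker than the condition $\alpha_n^{-1}=O(n^\tau/\log n)$, $\tau<1$, imposed there. The additive powers of $n$ in $\gamma_n$ have disappeared. Three points of the printed statements need correction.

1. *The bandwidths.* In [15] the marginals are estimated with their own, smaller bandwidth. The biases then fail to cancel under $H_0$, and Section 4.6 gives an example where the error of the first kind tends to $1$. This is why we use common smoothing.
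2. *The limit $1$ in the lower bound needs $\alpha_n\to0$.* The test that rejects when $X_1^{(1)}$ is the largest of $X_1^{(1)},\dots,X_k^{(1)}$ has errors $1/k$ and $1-1/k$.
3. *The lower bound needs a condition on $L^*$ and $Q^*$.* A density in $\Sigma(\kappa)$ is continuous and vanishes on the boundary of the cube, so it exceeds $1$ somewhere. For $Q^*\le1$, all the classes are empty.

Definition 1 asks only for the existence of constants, and ours are not those of [15]. The numbers $13\Gamma$ and $L_1$ replace $\sqrt{eK_1\Gamma_1}\,Q^*$, in which $K_1$ is unspecified, and $L_0$; our threshold needs no bias term. For fixed $Q^*>1$, our $C_*$ tends to infinity with $L^*$. Theorem 3 therefore gives the printed value $2^{\beta^*/(4\beta_*+d)}$ for all sufficiently large $L^*$. We do not claim that value for smaller $L^*$.

## 4. PROOFS OF THEOREMS

Throughout, $n$ is large. The symbols $O$ and $o$ denote deterministic bounds that are uniform in $j$ and $f$.

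### 4.1. An Exponential Inequality

**Lemma 1.** *Let $\xi_1,\dots,\xi_n$ be independent centered random elements of a real separable Hilbert space, with average $\bar\xi$. Suppose that $B,\sigma,x>0$ satisfy*
$$\|\xi_i\|\le B,\qquad \mathbb E\langle\xi_i,w\rangle^2\le\sigma^2\|w\|^2\ \text{ for all }w,\qquad 36x\le\frac{B^2}{\sigma^2}\le\frac nx .$$
*Fix a vector $\mu$ and put $R^2=\|\mu\|^2+B^2/n$. Then, with probability at least $1-2e^{-x}$,*
$$\Big|\|\mu+\bar\xi\|^2-\|\mu\|^2-\frac1{n^2}\sum_{i=1}^n\|\xi_i\|^2\Big|\le6\sigma R\sqrt{\frac xn}\qquad\text{and}\qquad\|\mu+\bar\xi\|^2\le2R^2 .$$

*Proof.* Let $t=6\sigma R\sqrt{x/n}$. The condition $36x\le B^2/\sigma^2$ gives $t\le R^2$. Put $W_i=\mu+n^{-1}\sum_{k\le i}\xi_k$ and
$$M_i=\|W_i\|^2-\|\mu\|^2-\frac1{n^2}\sum_{k\le i}\|\xi_k\|^2=\frac2n\sum_{k\le i}\langle W_{k-1},\xi_k\rangle .$$
The first expression shows that
$$|M_i|\le t\quad\Longrightarrow\quad\|W_i\|^2\le R^2+t\le2R^2.\tag{4}$$
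Let $\nu$ be the first index with $|M_\nu|>t$, or $\infty$ if there is none. By (4), it suffices to prove $\mathbb P\{\nu\le n\}\le2e^{-x}$.

The variables $D_i=\frac2n\langle W_{i-1},\xi_i\rangle\mathbf 1\{\nu\ge i\}$ are martingale differences for the natural filtration $(\mathcal F_i)$. By (4),
$$|D_i|\le\frac{3RB}n,\qquad\mathbb E(D_i^2\mid\mathcal F_{i-1})\le\frac{9\sigma^2R^2}{n^2}.$$
Take $s=2x/t=\sqrt{nx}/(3\sigma R)$. Then $|sD_i|\le(B/\sigma)\sqrt{x/n}\le1$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E(e^{\pm sD_i}\mid\mathcal F_{i-1})\le1+x/n$. On $\{\nu\le n\}$ we have $|\sum_iD_i|=|M_\nu|>t$. Markov's inequality now gives
$$\mathbb P\{\nu\le n\}\le2e^{-st}(1+x/n)^n\le2e^{-x}.\qquad\square$$

### 4.2. Asymptotics of the Test Statistic under Both Hypotheses

**Proposition 1.** *Let Assumption 1 and (3) hold, and fix $y>0$. Write $\mu=K_{h_j}*(f-f_0)$. Outside an event of probability at most $(2+o(1))e^{-y^2u}$,*
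$$\big|T_j-\|\mu\|_2^2\big|\le12\Gamma y\rho_j^2+o(1)\big(\|\mu\|_2^2+\rho_j^2\big).$$

*Proof.* Write $h=h_j$ and $\rho=\rho_j$. Since $\beta_*>d/4$ and (3) holds, there is $c_1>0$ with
$$n^{c_1}\le h^{-1}\le h^{-d}\le n^{1-c_1}.\tag{5}$$
By (1), $u/(n\rho^2)=\sqrt u\,h^{d/2}$ and $1/(nh\rho^2)=h^{d/2-1}/\sqrt u$. Hence
$$\frac un=o(\rho^2),\qquad\frac1{nh}=o(\rho^2).\tag{6}$$

**4.2.1. Kernel averages.** Let $q\in\{1,d\}$. Consider i.i.d. random functions $V_i=G_iK_{0,h}^{\otimes q}(\cdot-S_i)$ on $[0,1]^q$, where $|G_i|$ is bounded by a constant $G$ and $S_i$ has a density bounded by $Q^*$. The variables $G_i$ and $S_i$ may be dependent. By Young's convolution inequality,
$$\mathbb E\langle V_i,w\rangle^2\le G^2Q^*\int_{\mathbb R^q}\langle K_{0,h}^{\otimes q}(\cdot-z),w\rangle^2dz\le G^2Q^*\|K_0\|_1^{2q}\|w\|_2^2 .$$
So Lemma 1 applies to $V_i-\mathbb EV_i$ with
$$\sigma=G\sqrt{Q^*}\,\|K_0\|_1^q,\qquad B=2G\|K_0\|_2^q\,h^{-q/2}.\tag{7}$$
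By (3) and (5), every $x\in(0,u^2]$ is admissible. Starting from the zero vector and taking $x=u^2$, we find that, with probability at least $1-2e^{-u^2}$,
$$\Big\|\frac1n\sum_i(V_i-\mathbb EV_i)\Big\|_2^2=O\Big(\frac1{nh^q}\Big).\tag{8}$$

**4.2.2. The main term.** From now on $V_i=K_h(\cdot-X_i)$, restricted to the cube. Put $p=K_h*f$, $p_l=K_{0,h}*f_l$ and
$$\xi=\hat f-p,\qquad\eta_l=\hat f_l-p_l,\qquad\eta=\bigotimes_l\hat f_l-\bigotimes_lp_l .$$
Since $f$ and its marginals are bounded by $Q^*$, the functions $p$ and $p_l$ are uniformly bounded. Since $K$ is a product, $\mu=p-\bigotimes_lp_l$, and so $\hat f-\bigotimes_l\hat f_l=\mu+\xi-\eta$. Expanding the square gives
$$T_j-\|\mu\|_2^2=M+\frac1{n^2}\sum_i\big(\|p\|_2^2-2\langle V_i,p\rangle\big)+\|\eta\|_2^2-2\langle\mu,\eta\rangle-2\langle\xi,\eta\rangle,\tag{9}$$
where $M=\|\mu+\xi\|_2^2-\|\mu\|_2^2-n^{-2}\sum_i\|V_i-p\|_2^2$.

Apply Lemma 1 with $x=y^2u$, using (7) with $q=d$ and $G=1$. By (1) and (6), with probability at least $1-2e^{-y^2u}$,
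$$|M|\le6\sigma y\sqrt{\frac un}\Big(\frac B{\sqrt n}+\|\mu\|_2\Big)=12\Gamma y\rho^2+o(\rho)\|\mu\|_2 .\tag{10}$$

**4.2.3. The remainders.** The second term on the right of (9) is $O(1/n)$, because $|\langle V_i,p\rangle|\le\|K\|_1\|p\|_\infty$. For the others, introduce the univariate functions
$$\zeta_l(x_l)=\int_{[0,1]^{d-1}}\xi(x)\prod_{k\ne l}p_k(x_k)\,dx_k .$$
Both $\eta_l$ and $\zeta_l$ are centered kernel averages with $q=1$ and $S_i=X_i^{(l)}$. For $\eta_l$ the weights equal $1$. For $\zeta_l$ they are the bounded variables
$$G_i=\prod_{k\ne l}\langle K_{0,h}(\cdot-X_i^{(k)}),p_k\rangle .$$
By (8) and (5), outside an event of probability at most $(4d+2)e^{-u^2}=o(e^{-y^2u})$,
$$\|\xi\|_2=O(1),\qquad\|\eta_l\|_2^2+\|\zeta_l\|_2^2=O\Big(\frac1{nh}\Big)\quad\text{for all }l.$$
Now expand $\bigotimes_l(p_l+\eta_l)$ to write
$$\eta(x)=\sum_l\eta_l(x_l)\prod_{k\ne l}p_k(x_k)+\eta'(x).$$
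Each term of $\eta'$ is a tensor product with at least two factors among the $\eta_l$, so $\|\eta'\|_2=O(1/(nh))$. Consequently
$$\|\eta\|_2^2=O\Big(\frac1{nh}\Big),\qquad\langle\xi,\eta\rangle=\sum_l\langle\zeta_l,\eta_l\rangle+\langle\xi,\eta'\rangle=O\Big(\frac1{nh}\Big).$$
By (6), the terms after $M$ in (9) total at most $o(\rho^2)+o(\rho)\|\mu\|_2$ in absolute value. Together with (10) and $2\rho\|\mu\|_2\le\rho^2+\|\mu\|_2^2$, this proves the proposition. $\square$

### 4.3. Proof of Theorem 1

If $f=f_0$, then $\mu=0$ at every bandwidth, whatever the smoothness of $f$. Since $\lambda\ge13\Gamma$, Proposition 1 with $y=1$ gives
$$\mathbb P_f\{\Delta_n^*=1\}\le N(2+o(1))e^{-u}\le\frac34\,(2+o(1))\frac{\alpha_n}{\alpha_0}\le\alpha_n.\qquad\square$$

### 4.4. Proof of Theorem 2

Let $f\in\Sigma(\kappa)$ satisfy $\|f-f_0\|_2\ge C\rho_n(\beta)$. Choose $h=h_j$ with $h_n(\beta)\le h<2h_n(\beta)$. Then $h^\beta\le2^{\beta^*}\rho_n(\beta)$, and $\rho_j\le\rho_n(\beta)$ by (1).

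The function $p-f$ is bounded by $L_0h^\beta$ and supported in a cube of side $1+O(h)$. Its marginals $p_l-f_l$ are therefore bounded by $2L_0h^\beta$. Also $\|f_l\|_2\le\sqrt{Q^*}$, and $Q^*\ge1$ because $f$ is a density on the cube. Replacing the factors $p_l$ by $f_l$ one at a time, we obtain
$$\|\mu-(f-f_0)\|_2\le L_0h^\beta\Big(1+2d\big(\sqrt{Q^*}+o(1)\big)^{d-1}\Big)\le L_1\rho_n(\beta).$$
Hence $\|\mu\|_2\ge(C-L_1)\rho_j$.

Apply Proposition 1 with $y=((C-L_1)^2-\lambda)/(13\Gamma)>0$. Outside an event of probability at most $(2+o(1))e^{-y^2u}=\gamma_n(1+o(1))$,
$$T_j/\rho_j^2\ge(1-o(1))(C-L_1)^2-12\Gamma y-o(1)=\lambda+\Gamma y-o(1)>\lambda,$$
and the test rejects. $\square$

### 4.5. Proof of Theorem 3

**4.5.1. Construction of the alternatives.** We use the following consequence of Taylor's formula.

(T) *If the partial derivatives of a smooth function $w$ of each order $0\le i\le\beta^*+1$ are bounded by $c_2\delta^{-i}$, then $\delta^\beta w\in\Lambda(\beta,H)$ for all $0<\beta\le\beta^*$, where $H=H(c_2,d,\beta^*)\ge1$.*

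Indeed, with $m=\lfloor\beta\rfloor$, the Taylor remainder of $w$ at distance $r$ is at most $H\min\{(r/\delta)^m,(r/\delta)^{m+1}\}\le H(r/\delta)^\beta$.

Fix a smooth function $\psi_0\not\equiv0$ supported in $(0,1)$, with $|\psi_0|\le1$ and $\int\psi_0=0$. Put $\psi=\psi_0^{\otimes d}$. For a cube $A=z+(0,\delta)^d$, let $\psi_A(x)=\psi((x-z)/\delta)$. Every sum $\sum\pm\psi_A$ over disjoint cubes of side $\delta$ satisfies (T) with the same $H$. Set
$$a=H^{-1}\min_{\beta_*\le\beta\le\beta^*}(L^*-L_g)^{d/(4\beta+d)},\qquad\delta_j=a^{-4/d}h_j .$$
Since $u=o(n^2)$, both $\delta_j$ and $\rho_j$ tend to zero uniformly in $j$.

As noted in Section 3.2, $g$ exceeds $1$ somewhere, so $g\ge1$ on a cube $I\subset[0,1]^d$. Let $\mathcal P_j$ be the set of open cells of the lattice $\delta_j\mathbb Z^d$ contained in $I$. For $\theta\in\{-1,1\}^{\mathcal P_j}$, define
$$f_{j,\theta}=g+r_{j,\theta},\qquad r_{j,\theta}=a\rho_j\sum_{A\in\mathcal P_j}\theta_A\psi_A .$$
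The perturbation is supported in $I$, is bounded by $a\rho_j=o(1)$, and integrates to zero in each coordinate. Thus $f_{j,\theta}$ is a density bounded by $Q^*$. Since $d\ge2$, the product of its marginals is $g$.

We have $a\rho_j=a^{1+4\beta_j/d}\delta_j^{\beta_j}$ and $Ha^{1+4\beta_j/d}\le L^*-L_g$. So (T) gives $f_{j,\theta}\in\Sigma(\beta_j,L^*,Q^*)$. Finally,
$$\|f_{j,\theta}-g\|_2=\big(a\|\psi\|_2|I|^{1/2}+o(1)\big)\rho_j=(C_*+o(1))\rho_j$$
if we take $c=\|\psi\|_2|I|^{1/2}/H$. For $C<C_*$, every $f_{j,\theta}$ is therefore one of the alternatives defining $\gamma(\Delta,C)$.

**4.5.2. Covariances of the likelihood ratios.** With independent uniform signs $\theta_A$, put
$$Z_j=\mathbb E_\theta\prod_{i=1}^n\frac{f_{j,\theta}(X_i)}{g(X_i)},\qquad Z=\frac1N\sum_{j=1}^NZ_j .$$
Then $\mathbb E_gZ_j=1$. For $j\le k$ and independent sign vectors $\theta,\theta'$,
$$\mathbb E_gZ_jZ_k=\mathbb E_{\theta,\theta'}\Big(1+\int_I\frac{r_{j,\theta}\,r_{k,\theta'}}g\Big)^n\le\mathbb E_{\theta,\theta'}\exp\Big(n\int_I\frac{r_{j,\theta}\,r_{k,\theta'}}g\Big),$$
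since the base of the power is nonnegative.

For fixed $\theta$, the integral has the form $\sum_{A\in\mathcal P_k}\theta'_Ab_A$. There are at most $\delta_k^{-d}$ terms, and $|b_A|\le a^2\rho_j\rho_k\delta_k^d$. Using $\cosh z\le e^{z^2/2}$, then (1), and then $d\ge2$, we get
$$\mathbb E_gZ_jZ_k\le\exp\Big(\frac{n^2}2a^4\rho_j^2\rho_k^2\delta_k^d\Big)=\exp\Big(\frac u2\Big(\frac{h_k}{h_j}\Big)^{d/2}\Big)\le\exp\Big(2^{-(k-j)}\frac u2\Big).$$
By convexity, $e^{sz}-1\le se^z$ for $0\le s\le1$. Therefore
$$\operatorname{Cov}_g(Z_j,Z_k)\le2^{-|j-k|}e^{u/2},\qquad\operatorname{Var}_gZ\le\frac{3e^{u/2}}N.\tag{11}$$

**4.5.3. Conclusion.** Let $\alpha(\Delta)\le2\alpha_n$. The smallest power of $\Delta$ is at most its average power over our alternatives. By the Cauchy–Schwarz inequality and (11),
$$1-\gamma(\Delta,C)\le\mathbb E_g(Z\Delta)=\mathbb E_g\Delta+\mathbb E_g\big((Z-1)\Delta\big)\le\alpha(\Delta)+\varepsilon_n,$$
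where
$$\varepsilon_n^2=\frac{6\alpha_ne^{u/2}}N=\frac{6\alpha_0e^{-u/2}\log n}N .$$
If $u\le n$, then $N\ge c_0\log n$ by (2), so $\varepsilon_n^2=O(e^{-u/2})$. If $u>n$, then $\varepsilon_n^2=O(e^{-n/2}\log n)$. Hence $\varepsilon_n\to0$. $\square$

### 4.6. Failure of the Level with Unequal Bandwidths

This example justifies the first correction in Section 3.2 and is not used in the proofs above. Let $d>2$ and $\beta^*>\beta_*+d/4$. Take compactly supported Lipschitz kernels $K$ and $K_0$, as in [15], with vanishing moments of orders $1,\dots,\lfloor\beta^*\rfloor$.

The largest node $\beta$ of the grid in [15] tends to $\beta^*$. At this node, the joint bandwidth is $h=h_n(\beta)$ and the marginal bandwidth is $b\asymp n^{-1/(2\beta+1)}$. Put $\delta=h/\log n$, so that $b/\delta\to0$ and $\delta/h\to0$. Let $g$ be a smooth product density supported in the cube and symmetric about $x_1=1/2$, and set
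$$f=g+\delta^{\beta_*}w,\qquad w(x)=g(x)\sin\frac{x_1-1/2}{\delta}.$$
This is a product density. By (T), it lies in $\Sigma(\beta_*,L^*,Q^*)$ if the fixed numbers $L^*$ and $Q^*$ are large enough.

Integration by parts in $x_1$ gives $K_h*w=O(\delta/h)$, whereas $K_{0,b}^{\otimes d}*w=w+O(b/\delta)$. Both smoothings change $g$ by $O(h^\beta)$, and $\|w\|_2^2\to\|g\|_2^2/2$. Hence
$$\|K_h*f-K_{0,b}^{\otimes d}*f\|_2^2\asymp\delta^{2\beta_*}.$$
By Markov's inequality, the squared norms of the stochastic errors of the joint and product estimators are $O_{\mathbb P}(1/(nh^d))$ and $O_{\mathbb P}(1/(nb))$. The diagonal correction is $O(1/(nh^d))$, and the threshold is $\lambda h^{2\beta}$. All four quantities are $O_{\mathbb P}(h^{2\beta-d/2})=o_{\mathbb P}(\delta^{2\beta_*})$. Along this sequence of null densities, the test with unequal bandwidths thus rejects with probability tending to $1$.

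## REFERENCES

1. M. Albert, B. Laurent, A. Marrel, and A. Meynaoui, "Adaptive Test of Independence Based on HSIC Measures", Ann. Statist. **50** (2022); arXiv:1902.06441.
2. F. Chiabrando, *Risk with Random Normalizing Factor and Adaptive Test in the Additive Model*, PhD thesis (Université de Provence, Marseille, 2008).
3. V. Dani, T. P. Hayes, and S. M. Kakade, "Stochastic Linear Optimization under Bandit Feedback", in *Proc. 21st Conference on Learning Theory* (2008).
4. M. Fromont and B. Laurent, "Adaptive Goodness-of-Fit Tests in a Density Model", Ann. Statist. **34**, 680–720 (2006).
5. E. Giné, R. Latała, and J. Zinn, "Exponential and Moment Inequalities for U-Statistics", in *High Dimensional Probability II* (Birkhäuser, 2000); arXiv:math/0003228.
6. P. Hall, "Central Limit Theorem for Integrated Square Error of Multivariate Nonparametric Density Estimators", J. Multivariate Anal. **14**, 1–16 (1984).
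7. C. Houdré and P. Reynaud-Bouret, "Exponential Inequalities, with Constants, for U-Statistics of Order Two", in *Stochastic Inequalities and Applications* (Birkhäuser, 2003), pp. 55–69.
8. Yu. I. Ingster, "Asymptotically Minimax Testing of the Hypothesis of Independence", J. Soviet Math. **44**, 466–476 (1989).
9. Yu. I. Ingster, "Adaptive Chi-Square Tests", J. Math. Sci. **99**, 1110–1119 (2000).
10. I. Kim, S. Balakrishnan, and L. Wasserman, "Minimax Optimality of Permutation Tests", Ann. Statist. **50** (2022); arXiv:2003.13208.
11. T. Li and M. Yuan, "On the Optimality of Gaussian Kernel Based Nonparametric Tests against Smooth Alternatives", arXiv:1909.03302 (2019).
12. M. Rosenblatt, "A Quadratic Measure of Deviation of Two-Dimensional Density Estimates and a Test of Independence", Ann. Statist. **3**, 1–14 (1975).
13. V. G. Spokoiny, "Adaptive Hypothesis Testing Using Wavelets", Ann. Statist. **24**, 2477–2498 (1996).
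14. A. F. Yodé, "Asymptotically Minimax Test of Independence", Math. Methods Statist. **13**, 201–234 (2004).
15. A. F. Yodé, "Adaptive Minimax Test of Independence", Math. Methods Statist. **20**, 246–268 (2011).
16. I. Ziemann, "An Elementary Proof of the Hanson–Wright Inequality", arXiv:2509.00881 (2025).
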